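# Safe Stabilization of the Stefan Problem with General Linear High-Order Moving Boundary Dynamics: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear high-order moving boundary dynamics permit safe stabilization of the one-dimensional one-phase Stefan problem. The interface velocity is the output of an arbitrary minimal, strictly proper, finite-dimensional linear system driven by the interface heat flux. Safety means that the boundary only heats and the interface never recedes. We prove that an interface at rest can be moved safely to a new setpoint if and only if the transfer function of this system is finite and positive on the nonnegative real axis. Nonreal poles and zeros are no obstruction, even in the right half-plane. Under this condition, every initial state that can be kept safe for some positive time, however large it is, can be steered safely to every setpoint beyond a finite stopping position, provided the material extends past the setpoint. The convergence is exponential at any rate below an explicit bound, which is sharp for initial states at rest. From rest, the control is a feedback of the interface position and velocity. For general data, an open-loop phase precedes the feedback.

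## I. Introduction

The Stefan problem describes melting by a heat equation on a domain whose boundary, the liquid-solid interface, is moved by the heat that reaches it. Its boundary control has been studied through series-based motion planning [1], PDE backstepping [2], and local exact controllability with nonnegative controls [3]. The model is meaningful only while the liquid stays above the melting temperature. The designs in [2], [4] secure this by keeping the heat input nonnegative, and [4] expresses the requirement through Control Barrier Functions (CBFs).

Koga and Krstic [5] posed the safe stabilization problem for an interface with high-order dynamics. They solved it for a second-order law under conditions on the gains, and outlined the third-order case in which the law is a chain of two first-order lags. Their subsequent paper [6] treats tracking for the second-order law, assuming that the reference temperature given by a series stays above the melting point.

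Both papers use the same mechanism. A nonnegative input produces a nonnegative interface flux, and a chain of lags turns this flux into a nonnegative velocity. The second step fails when the impulse response of the law changes sign. Heating can then make the interface recede at a later time. The only remedy is more heat, which must diffuse through the liquid and cannot be withdrawn. This raises the question of which laws can be safely stabilized at all, and from which states.

For finite-dimensional linear plants, Darbha [7] showed that monotone tracking is possible exactly when there is no nonnegative real zero. Taghavian [8] determined the best decay rate, using repeated real closed-loop poles. Saperstone and Yorke [9] identified real eigenvalues as the obstruction to controllability with a nonnegative input. These results suggest the condition found below. They do not address a moving domain, simultaneous input and output constraints, or large data, for which the Stefan problem is strongly nonlinear.

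Let $G$ be the transfer function from interface flux to interface velocity, assumed rational and strictly proper. The contributions are:

(i) a proof that safe regulation from rest is possible if and only if $0<G(\lambda)<\infty$ for all real $\lambda\ge0$, together with the supremum of the achievable rates;

(ii) a feedback law that achieves every smaller rate from rest without temperature measurements;

(iii) a proof that, under the same condition, safety for an arbitrarily short time implies safe stabilizability at all sufficiently distant setpoints, with no restriction on the size of the data.

The feedback combines the repeated poles of [7], [8], a diffusion compensator in the spirit of [10], and an extension of the liquid domain that moves with the interface. For (iii) we use Hill's series [11], a relative of the series in [1], and prove that it yields a positive input along an explicit trajectory.

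Section II states the problem and proves necessity. Section III derives the control law, and Section IV proves its safety and convergence. Section V gives the main theorem, which covers arbitrary initial data. Section VI discusses examples, and Section VII concludes.

## II. Problem

Let $u=T-T_{\rm m}$ be the excess of the liquid temperature over the melting temperature. In units where the diffusivity and the conductivity equal one, the model is

$$u_t=u_{xx},\qquad 0<x<s(t), \tag{1}$$

$$-u_x(0,t)=q(t),\qquad u(s(t),t)=0, \tag{2}$$

$$\dot Z=AZ+Bf,\qquad \dot s=v:=CZ,\qquad f(t):=-u_x(s(t),t). \tag{3}$$

Here $Z\in\mathbb R^n$ with $n\ge1$, the initial state is $(u_0,s_0,Z_0)$, and inputs $q$ are piecewise continuous and locally bounded. The following assumptions hold throughout.

**Assumption 1.** $s_0>0$, $u_0\in C^1([0,s_0])$, $u_0\ge0$, and $u_0(s_0)=0$.

**Assumption 2.** The real triple $(A,B,C)$ is controllable and observable.

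Write $D=d/dt$ and

$$g(t)=Ce^{At}B,\qquad G(\lambda)=C(\lambda I-A)^{-1}B=\frac{N(\lambda)}{P(\lambda)},\qquad P(\lambda)=\det(\lambda I-A).$$

The polynomials $N$ and $P$ are coprime. The controller canonical form provides a scalar $y$ such that $Z$ is an invertible linear function of $(y,\dots,D^{n-1}y)$ and

$$f=P(D)y,\qquad v=N(D)y. \tag{4}$$

We denote convolution on $[0,t]$ by $*$, and positive constants that may change from line to line by $c$ and $M$.

A solution on $[0,\infty)$ is *safe* if

$$q(t)\ge0,\qquad \dot s(t)\ge0,\qquad \forall t\ge0. \tag{5}$$

A setpoint $s_{\rm r}$ is *attainable* if some safe solution satisfies $\|u\|_{L^1}+|Z|+|s-s_{\rm r}|\to0$. It is *attainable at rate $\omega$* if some safe solution satisfies

$$\Phi(t):=\|u(\cdot,t)\|_{C^1}+|Z(t)|+|s(t)-s_{\rm r}|\le Me^{-\omega t}.$$

Such solutions have $u\ge0$ and $s_0\le s\le s_{\rm r}$. They therefore meet the validity conditions of [5] in any material longer than $s_{\rm r}$, and the length plays no further role. A *rest state* is one with $u_0=0$ and $Z_0=0$.

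The moments $E_\kappa=\int_0^{s}u\cos(\kappa x)\,dx$ satisfy

$$\dot E_\kappa=q-f\cos(\kappa s)-\kappa^2E_\kappa . \tag{6}$$

**Lemma 1.** *Let $q\ge0$, and let $s\in C^1([0,T])$ be a prescribed positive curve with $s(0)=s_0$. Then (1)–(2) has a unique classical solution $u\ge0$, whose flux $f[s]$ is continuous and nonnegative. If $T\le1$ and $\bar s$ is a second such curve, then*

$$|f[s](t)-f[\bar s](t)|\le M\Big(\|u_0\|_\infty+\int_0^Tq\Big)\max_{[0,t]}|\dot s-\dot{\bar s}|, \tag{7}$$

*where $M$ depends only on a lower bound for the curves and an upper bound for their speeds. The coupled problem (1)–(3) has a unique solution, which continues as long as $s$ stays away from zero.*

*Proof.* The linear problem is classical [12], and the signs follow from the maximum principle. Let $H(x,t)=(4\pi t)^{-1/2}e^{-x^2/4t}$, and extend $u_0$ evenly and by zero. Then

$$u(x,t)=\int H(x-\xi,t)u_0(\xi)d\xi+2\int_0^tH(x,t-\theta)q(\theta)d\theta-\int_0^t\sum_\pm H(x\pm s(\theta),t-\theta)f(\theta)d\theta. \tag{8}$$

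The jump relation at $x=s(t)$ gives the Volterra equation

$$\frac{f(t)}2=-\int H_x(s(t)-\xi,t)u_0\,d\xi-2\int_0^tH_x(s(t),t-\theta)q\,d\theta+\int_0^t\sum_\pm H_x(s(t)\pm s(\theta),t-\theta)f\,d\theta .$$

Put $\delta=\|u_0\|_\infty+\int_0^Tq$ and $d=\max_{[0,t]}|\dot s-\dot{\bar s}|$. The kernel is $O((t-\theta)^{-1/2})$ and the free terms are $O(\delta t^{-1/2})$, so $f\le M\delta t^{-1/2}$.

We have $|H_{xx}|\le Mt^{-3/2}$ and $\|H_{xx}(\cdot,t)\|_{L^1}\le M/t$, and $H_{xx}$ is bounded away from $x=0$. Replacing $s$ by $\bar s$ therefore changes the kernel by $O(d(t-\theta)^{-1/2})$ and the free terms by $O(\delta d)$. The weakly singular Gronwall inequality gives (7).

By (7), the map $v\mapsto Ce^{At}Z_0+g*f[s]$ is a contraction for short times. On bounded intervals, $u$ is bounded by (8), and $Z$ is bounded because (6) gives $\int_0^tf\le E_0(0)+\int_0^tq$. This permits continuation. ∎

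The condition studied in this paper is

$$N(\lambda)>0\quad\text{and}\quad P(\lambda)>0\qquad\text{for all real }\lambda\ge0. \tag{R}$$

Equivalently, $0<G<\infty$ on $[0,\infty)$. When (R) holds, let $-\omega_G$ be the largest real root of $NP$, with $\omega_G=\infty$ if there is none, and define

$$\omega^*(s_{\rm r})=\min\Big\{\omega_G,\ \frac{\pi^2}{4s_{\rm r}^2}\Big\}. \tag{9}$$

**Proposition 1.** *If a setpoint $s_{\rm r}>s_0$ is attainable from a rest state, then (R) holds. If it is attainable from rest at rate $\omega$, then $\omega\le\omega^*(s_{\rm r})$.*

*Proof.* Both $f$ and $v=g*f$ are nonnegative, and neither vanishes identically. Integrating (4) by parts gives

$$\int_0^Te^{-\lambda t}\begin{bmatrix}f\\ v\end{bmatrix}dt=\begin{bmatrix}P(\lambda)\\ N(\lambda)\end{bmatrix}\int_0^Te^{-\lambda t}y\,dt+O\big(e^{-\lambda T}|Z(T)|\big).$$

For $\lambda>0$, letting $T\to\infty$ shows that $P(\lambda)$ and $N(\lambda)$ are nonzero and have the same sign. This sign is positive because $P$ is monic. For $\lambda=0$, the second row shows that $N(0)\ne0$ and that $\int_0^Ty$ converges. The first row then gives $P(0)\neq0$, which proves (R).

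If the rate is $\omega$, the same argument applies to every $\lambda>-\omega$. Hence $\omega\le\omega_G$.

Finally, take $0<s'<s_{\rm r}$ and $\kappa=\pi/(2s')$. At late times $E=\int_0^{s'}u\cos(\kappa x)dx$ is positive by the strong maximum principle, and

$$\dot E=q+\kappa u(s',t)-\kappa^2E\ge-\kappa^2E.$$

Thus $\omega\le\kappa^2$, and we let $s'\uparrow s_{\rm r}$. ∎

## III. Control Derivation

Assume (R). The leading coefficient of $N$ is then positive, so we can fix $\tau\in(0,1]$ with $g>0$ on $(0,\tau]$.

### A. Moving Extension of the Domain

The controller simulates a rod of fixed length $\ell$ whose cold end travels with the interface. In the coordinate $\xi=s(t)-x$, its temperature obeys

$$w_t=w_{\xi\xi}-vw_\xi,\qquad w(0,t)=0,\qquad w_\xi(\ell,t)=r(t),\qquad w(\cdot,0)=0, \tag{10}$$

where $r$ is a new input. While $s\le\ell$, the plant receives

$$q(t)=w_\xi(s(t),t)+q_0(t). \tag{11}$$

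The term $q_0\ge0$ is supported in $[0,\tau]$. It allows the controller to take over from an earlier input, and is zero for a start from rest.

The function $w(s(t)-x,t)$ solves the heat equation. Consequently

$$u(x,t)=w(s(t)-x,t)+u^0(x,t),\qquad f=w_\xi(0,\cdot)+f^0, \tag{12}$$

where $u^0$ solves (1)–(2) in the same domain with data $(u_0,q_0)$, and $f^0$ is its flux. Apart from $f^0$, the interface is thus driven through a rod whose length does not depend on $s$.

For the rod without drift, let $h$ be the impulse response from $r$ to $w_\xi(0,\cdot)$. It is a positive probability density with Laplace transform $1/\cosh(\ell\sqrt\lambda)$. In particular, $\int_0^\infty he^{\omega t}dt<\infty$ for $\omega<\pi^2/(4\ell^2)$.

### B. Positivity of the Added Heat

Let $\bar s$ and $\bar v$ be the interface position and velocity under the input $q_0$ alone.

**Lemma 2.** *If $s\le\ell$ and $r\ge0$ on $[0,T]$, then $w_\xi\ge0$ and $q\ge0$ there. Suppose also that $|v|\le1/(2\ell)$ and $c_1W\le r\le c_2W$, where $c_1>0$ and $W$ is nondecreasing and positive for $t>0$. Put $F=h*W$.*

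*(a) We have $cF\le w_\xi(0,\cdot)\le MF$ on $[0,T]$, with $c,M$ depending only on $c_1,c_2$.*

*(b) Let $T\le\tau$, and let $T(\|u_0\|_\infty+\int q_0)$ be sufficiently small in terms of $c_1$, $c_2$, $g$ and the constant in (7). Then $v>\bar v$ on $(0,T]$.*

*Proof.* Let $\mathcal M=\partial_t-\partial_\xi^2+v\partial_\xi$. The flux $J=w_\xi$ satisfies

$$\mathcal MJ=0,\qquad J_\xi(0,t)=vJ(0,t),\qquad J(\ell,t)=r(t), \tag{13}$$

so $J\ge0$ by the maximum principle.

(a) Let $p$ solve (10) with zero drift and input $W$. Then $p\geq0$ and $p_{\xi\xi}=p_t\ge0$, so $p\le\ell p_\xi$. With $b=1/(2\ell)$,

$$\mathcal M(e^{-b\xi}p)=e^{-b\xi}\big[(2b+v)p_\xi-b(b+v)p\big]\ge0,$$

$$\mathcal M(e^{b\xi}p)=-e^{b\xi}\big[(2b-v)p_\xi+b(b-v)p\big]\le0 .$$

At $\xi=\ell$, the slopes of these two functions lie between $\frac12e^{-1/2}W$ and $\frac32e^{1/2}W$. Comparison gives $ce^{b\xi}p\le w\le Me^{-b\xi}p$. Since $p_\xi(0,\cdot)=F$, dividing by $\xi$ and letting $\xi\to0$ proves (a).

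(b) By (12),

$$v-\bar v=g*J(0,\cdot)+g*(f[s]-f[\bar s]),$$

where both fluxes correspond to the data $(u_0,q_0)$. The first term lies between $c\,g*F$ and $M\,g*F$, and $g*F$ is positive and nondecreasing on $(0,T]$. By (7), the second term has modulus at most $\epsilon d(t)$, where $d(t)=\max_{[0,t]}|v-\bar v|$ and $\epsilon$ is as small as we wish. Hence $d\le2M\,g*F$, and $v-\bar v\ge(c-2M\epsilon)\,g*F>0$. ∎

### C. Reference Trajectory

Since the plant need not contain a chain of lags, we place one in the controller. Its impulse response is

$$\gamma_m(t)=\omega^{m+1}t^me^{-\omega t}/m!,\qquad\omega>0 .$$

The next lemma is a quantitative form of the repeated-pole construction in [7], [8].

**Lemma 3.** *Let $Q$ be a real polynomial of degree $d$. For all large $m$ and all $t>0$,*

$$|Q(D)\gamma_m|\le M(1+m/t)^d\gamma_m .$$

*If $Q>0$ on $[-\omega,\infty)$, then also $Q(D)\gamma_m\ge c(1+m/t)^d\gamma_m$. The constants do not depend on $m$, and $\sup_t(1+m/t)^d\gamma_m\to0$ as $m\to\infty$.*

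*Proof.* We have

$$\frac{Q(D)\gamma_m}{\gamma_m}=\sum_{j=0}^d\frac{Q^{(j)}(-\omega)}{j!}\frac{m!}{(m-j)!\,t^j}=Q\Big(\frac mt-\omega\Big)+O\Big(\frac1m\Big)\Big(1+\frac mt\Big)^d .$$

This gives both bounds. The last claim follows from $(m/t)^j\gamma_m\le M\gamma_{m-j}$ and $\max\gamma_m=O(m^{-1/2})$. ∎

Fix a setpoint $s_{\rm r}$, a nominal starting position $s_1\in(0,s_{\rm r})$, and $0<\omega<\omega^*(s_{\rm r})$. Choose $\ell>s_{\rm r}$ and $\kappa,\vartheta>0$ with

$$\omega<\kappa^2,\qquad\kappa\ell+\vartheta<\pi/2 .$$

The state $X=(s,Z)$ satisfies $\dot X=\mathcal AX+\mathcal Bf$ and $s=\mathcal CX$, where

$$\mathcal A=\begin{bmatrix}0&C\\0&A\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}0\\B\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}1&0\end{bmatrix}.$$

This realization is minimal because $N(0)\ne0$. For large $m\ge2n$, set

$$r^*=\frac{s_{\rm r}-s_1}{N(0)}P(D)\gamma_m,\qquad W=(s_{\rm r}-s_1)\Big(1+\frac mt\Big)^n\gamma_m .$$

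Lemma 3 and direct differentiation give

$$cW\le r^*\le MW,\qquad \frac{\dot W}{W}\ge\frac{m-n}{t}-\omega . \tag{14}$$

Let $w^*$ solve (10) with zero drift and input $r^*$. Let $X^*=(s^*,Z^*)$ solve $\dot X^*=\mathcal AX^*+\mathcal Bw^*_\xi(0,t)$ with $X^*(0)=(s_1,0)$. Its partial state in (4) is $y^*=(s_{\rm r}-s_1)\,h*\gamma_m/N(0)$.

Since $e^{\omega t}W$ is nondecreasing, $h*W\le MW$. Lemma 3 therefore yields

$$|Z^*|\le MW,\qquad \dot s^*\ge c(s_{\rm r}-s_1)\,h*\gamma_m,\qquad s^*\uparrow s_{\rm r}. \tag{15}$$

### D. Feedback Law

Define the kernel $\Gamma(\xi)=\cosh((\ell-\xi)\sqrt{\mathcal A})$ by its power series. After a small change of $\ell$, we may assume that $\Gamma(0)$ is invertible. Choose $K$ and $\mathcal L$ so that the eigenvalues of $\mathcal A+\mathcal BK$ and $\mathcal A-\mathcal{LC}$ have real parts below $-\kappa^2$. The control law is (10)–(11) together with

$$\dot{\hat X}=\mathcal A\hat X+\mathcal Bw_\xi(0,t)+\mathcal L(s-\mathcal C\hat X),\qquad\hat X(0)=(s_1,0), \tag{16}$$

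$$Y=\Gamma(0)(\hat X-X^*)+\int_0^\ell\Gamma(\xi)\mathcal B\,(w-w^*)\,d\xi, \tag{17}$$

$$r=r^*\quad(t<\tau),\qquad r=r^*+KY\quad(t\ge\tau). \tag{18}$$

The only plant signals it uses are $s$ and $\dot s$.

## IV. Stability Analysis

This section shows that the feedback preserves both inequalities in (5).

**Theorem 1.** *Let (R) hold, and choose the parameters as in Section III. There is an $m_0$, independent of $s_1$, with the following property. For each $m\ge m_0$ and $s_1\in(0,s_{\rm r})$ there is a $\delta_0>0$ such that, if*

$$\delta:=\|u_0\|_\infty+|Z_0|+|s_0-s_1|+\int_0^\tau q_0\le\delta_0\qquad\text{and}\qquad\bar v\ge0\ \text{ on }[0,\tau],$$

*then the closed-loop system has a unique global solution, this solution is safe, and*

$$\Phi(t)\le M(1+t)^me^{-\omega t}.$$

*For a rest state with $s_1=s_0$ and $q_0=0$, one can take $M=M'\Phi(0)$, with $M'$ independent of $s_0\in(0,s_{\rm r})$.*

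The condition on $\bar v$ is automatic when $Z_0=0$, because $g\ge0$ on $[0,\tau]$.

*Proof.* For a given $v$, the controller is a linear parabolic system with bounded feedback, and $w_\xi(0,\cdot)$ is locally Lipschitz in $v$ in the supremum norm. Local existence, uniqueness and continuation follow from (12) as in Lemma 1.

For a small $\eta\le1/(2\ell)$, consider the maximal interval on which

$$|r-r^*|\le r^*/2,\qquad|v|\le\eta,\qquad s_1/2\le s\le\ell. \tag{19}$$

We will choose a constant $\Lambda$, then $\eta$, then $m$, then $\delta_0$. In Steps 1 and 2, the constants $c$ and $M$ are independent of these choices and of $s_1$. We require $\delta_0\le\eta W(\tau)$, so that $\delta e^{-\omega t}\le\eta W(t)$ for $t\ge\tau$.

*Step 1: Tracking error.* For small $\eta$, (14) shows that $W(t)\cos(\kappa\xi+\vartheta)$ is a supersolution of the equation and the Robin condition in (13). Hence

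$$0\le w_\xi\le MW,\qquad q\ge0. \tag{20}$$

Applying (6) to $u^0$ gives $\int_0^te^{\kappa^2\theta}f^0d\theta\le M\delta$. The observer error $e=X-\hat X$ satisfies $\dot e=(\mathcal A-\mathcal{LC})e+\mathcal Bf^0$, so $|e|\le M\delta e^{-\omega t}$.

The kernel satisfies $\Gamma''=\mathcal A\Gamma$, $\Gamma(\ell)=I$ and $\Gamma'(\ell)=0$. Differentiating (17) and integrating by parts gives

$$\dot Y=\mathcal AY+\mathcal B(r-r^*)+\Gamma(0)\mathcal{LC}e-v\int_0^\ell\Gamma\mathcal Bw_\xi\,d\xi,\qquad Y(0)=0 .$$

Under (18), the transition matrix of this equation is bounded by $Me^{-\kappa^2(t-\theta)}$. Thus $|Y|\le M(\eta W+\delta e^{-\omega t})$, and

$$|r-r^*|\le M\eta W. \tag{21}$$

The difference $\tilde w=w-w^*$ satisfies $|\tilde w_t-\tilde w_{\xi\xi}|\le M\eta W$, $\tilde w(0,t)=0$ and $|\tilde w_\xi(\ell,t)|\le M\eta W$. Comparison with a multiple of $\eta W\sin(\kappa\xi+\vartheta)$ gives $|\tilde w|\le M\eta W$. Solving (17) for $\hat X-X^*$, we obtain

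$$|X-X^*|\le M(\eta W+\delta e^{-\omega t}). \tag{22}$$

*Step 2: Sign of the velocity.* Let $t_m=(m-n)/(\Lambda+\omega)$, with $m$ so large that $t_m\ge2$. By (14), $e^{-\Lambda t}W$ is nondecreasing on $[0,t_m]$. The same is then true of $e^{-\Lambda t}F$, where $F=h*W$. We distinguish three ranges of time.

On $[0,\tau]$, Lemma 2(b) gives $v\ge\bar v\ge0$ when $\delta_0$ is small.

On $[\tau,t_m]$, Lemma 2(a) gives

$$g*w_\xi(0,\cdot)\ge F(t-\tau/2)\Big[c\int_0^{\tau/2}g-M\int_\tau^\infty|g(\theta)|e^{-\Lambda(\theta-\tau/2)}d\theta\Big].$$

Fix $\Lambda>0$ so large that the bracket is positive. The right-hand side is then at least a fixed multiple of $F(\tau/2)>0$. The remaining part of $v$, namely $Ce^{At}Z_0+g*f^0$, is bounded on $[0,t_m]$ by $M_m\delta$. Hence $v>0$ when $\delta_0$ is small.

For $t\ge t_m$, we have $m/t\le2(\Lambda+\omega)$, and $\gamma_m(t-\theta)\ge e^{-2m/t}\gamma_m(t)$ for $0\le\theta\le1$. By (15), $\dot s^*\ge c_\Lambda W$, with $c_\Lambda$ independent of $m$. Then (22) gives $v\ge(c_\Lambda-M\eta)W$. Fix $\eta$ so small that this is positive and that (21) implies $|r-r^*|\le r^*/4$.

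*Step 3: Continuation and convergence.* By (15), (22) and Step 2,

$$|v|\le M(W+\delta),\qquad s_0\le s\le s_{\rm r}+M(W+\delta).$$

Lemma 3 makes $\sup W$ arbitrarily small for large $m$, uniformly in $s_1$. For such $m$ and small $\delta_0$, every bound in (19) is strictly improved. Since $Y$ is continuous, this includes the first bound at the switching time $\tau$. The solution is therefore global and safe.

The function $-u^0_x(s(t)-\xi,t)$ solves the equation and the Robin condition in (13) on $0<\xi<s(t)$, and equals $q_0$ at $\xi=s(t)$. Its modulus is thus bounded by a data-dependent multiple of $e^{-\omega t}\cos(\kappa\xi+\vartheta)$. Combine this with (15), (20), (22) and $s_{\rm r}-s^*\le M\int_t^\infty W$ to obtain the bound on $\Phi$. For a start from rest, $u^0=0$ and $\delta=0$, so every bound is proportional to $s_{\rm r}-s_0=\Phi(0)$. ∎

## V. Arbitrary Initial Data

Call an initial state *admissible* if some input keeps (5) true on some interval $[0,t_0]$ with $t_0>0$. This is plainly necessary for safe stabilization. It holds at rest and whenever $\dot s(0)>0$. Define the *stopping position*

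$$\underline s(u_0,s_0,Z_0)=\inf\Big\{\sup_{t\ge0}s(t):\ \text{the solution is safe}\Big\},\qquad\inf\emptyset=\infty .$$

Our main theorem is the following.

**Theorem 2.** *Under Assumptions 1–2, the following are equivalent.*

*(i) Condition (R) holds.*

*(ii) Some setpoint $s_{\rm r}>s_0$ is attainable from some rest state.*

*(iii) From every admissible state, all sufficiently large setpoints are attainable.*

*When they hold, $\underline s$ is finite exactly for the admissible states. No $s_{\rm r}<\underline s$ is attainable, and every $s_{\rm r}>\underline s$ is attainable at every rate $\omega<\omega^*(s_{\rm r})$. For rest states, $\underline s=s_0$, and no $s_{\rm r}>s_0$ is attainable at a rate above $\omega^*(s_{\rm r})$.*

The proof occupies the rest of this section. Its main part is the finiteness of $\underline s$.

### A. Bounded Safe Solutions

Under (R), a safe interface that stays bounded must come to rest, even when $A$ is unstable.

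**Lemma 4.** *Let (R) hold, and consider a safe solution with $s\uparrow s_\infty<\infty$. Then $q$ is integrable, $Z\to0$, $\liminf_{t\to\infty}\|u\|_\infty=0$, and*

$$s_\infty=s_0-CA^{-1}Z_0+G(0)\Big(\int_0^{s_0}u_0+\int_0^\infty q\Big). \tag{23}$$

*Proof.* By Lemma 3, choose $0<\omega<\omega_G$ and $m\ge2n$ with $N(D)\gamma_m\ge0$. By (4) and integration by parts,

$$(N(D)\gamma_m)*f-(P(D)\gamma_m)*v$$

is a linear combination of derivatives of $\gamma_m$, and hence is integrable. Since $v$ is integrable, so is the first convolution. By Tonelli's theorem its integral is $N(0)\int_0^\infty f$, so $f$ is integrable.

Choose $L_0$ with $A-L_0C$ Hurwitz. The equation $\dot Z=(A-L_0C)Z+L_0v+Bf$ shows that $Z\to0$.

For $\kappa=1/s_\infty$, the moments $E_\kappa$ and $E_0$ are comparable, and $\dot E_\kappa\le q-\kappa^2E_\kappa$. Consider (1)–(2) in the same domain, with $q$ set to zero after time $T$. Its heat content tends to zero, and its flux is at most $f$ by comparison. By (6) with $\kappa=0$,

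$$\int u_0+\int_0^Tq\le\int_0^\infty f .$$

Thus $q$ is integrable, and $E_0\to0$ for the original solution.

Restarting (8) at time $T$ and dropping its negative term gives

$$\int_T^{T+1}\|u\|_\infty\,dt\le M\Big(E_0(T)+\int_T^{T+1}q\Big)\to0 .$$

Integrating (3), and (6) with $\kappa=0$, over $[0,\infty)$ gives (23). ∎

### B. Series Solution and Its Positivity

Given a function $\zeta(t)$, put

$$y=D\zeta,\qquad s=N(D)\zeta,\qquad f=P(D)D\zeta,$$

so that (4) holds. Following Hill [11], define

$$u(x,t)=\sum_{k\ge0}\frac{D^k\big[f\,(s-x)^{2k+1}\big]}{(2k+1)!},\qquad\mathcal Q[\zeta]=\sum_{k\ge0}\frac{D^k\big[fs^{2k}\big]}{(2k)!}. \tag{24}$$

On a compact interval $I$, consider the Gevrey norms

$$\|\phi\|_R=\sum_{j\ge0}R^j\,j!^{-3/2}\max_I|D^j\phi|.$$

They are submultiplicative, and $D$ is bounded from $\|\cdot\|_R$ to $\|\cdot\|_{R'}$ for $R'<R$. If $\zeta$ has a finite norm, the $k$th terms in (24) are therefore $O(M^kk!^{3/2}/(2k)!)$, and the series can be differentiated termwise. This gives $u_t=u_{xx}$, with $u=0$ and $-u_x=f$ at $x=s$. So (24) solves (1)–(3) with the input $q=\mathcal Q[\zeta]$.

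The same bounds show that $\mathcal Q$ is continuous from $\|\cdot\|_R$ to $C(I)$. There are cutoff functions of finite norm, and uniform convergence of holomorphic functions near $I$ implies convergence in norm.

To determine the sign of $\mathcal Q$, we use the variable

$$z=t^{-1/2},\qquad D=-\tfrac12z^3\partial_z .$$

**Lemma 5.** *There is an absolute constant $c_*>0$ with the following property. Let $z_0,R,\Lambda>0$. Let $\Psi$ be holomorphic and zero-free in $|z-z_0|<R$, positive on the real diameter, and such that*

$$|\Psi'/\Psi+\Lambda|\le\Lambda/2$$

*in this disc. Then, for all integers $0\le k\le c_*\Lambda R$,*

$$D^k[z^{1-2k}\Psi]>0\quad\text{and}\quad D^k[z^{2-2k}\Psi]>0\qquad\text{at }z=z_0 .$$

*Proof.* We first show that

$$(-1)^i\Psi^{(i)}(z_0)>0,\qquad0\le i\le c_*\Lambda R. \tag{25}$$

Put $R'=\Lambda R$ and $\tilde\Psi(x)=\Psi(z_0-x/\Lambda)$. Define germs $b_i$ at $x=0$ by $\tilde\Psi^{(i+1)}=(1+b_i)\tilde\Psi^{(i)}$. As long as $b_i(0)\neq-1$,

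$$b_{i+1}=b_i+\frac{b_i'}{1+b_i}.$$

Write $\ll$ for majorization of Taylor coefficients. Since $|b_0|\le\frac12$ for $|x|<R'$, we have $b_0\ll\frac12(1-x/R')^{-1}$.

By the Cauchy–Kovalevskaya theorem, the problem

$$V_\theta=\frac{V_x}{1-V},\qquad V(x,0)=\frac1{2(1-x)}$$

has an analytic solution near the origin, and its Taylor coefficients are nonnegative. Choose $c_*$ so that its series converges near $\{0\}\times[0,c_*]$ and $V(0,c_*)<1$.

We claim that $b_i\ll V(x/R',i/R')$ for $i\le c_*R'$. Indeed, if this holds for $i$ and $i+1\le c_*R'$, then

$$b_{i+1}\ll V+\frac1{R'}\frac{V_x}{1-V}=V+\frac{V_\theta}{R'}\ll V\Big(\frac x{R'},\frac{i+1}{R'}\Big).$$

Thus the real numbers $b_i(0)$ lie in $(-1,1)$, which proves (25).

Now let $p=1/t=z^2$. The $i$th derivative of $\sqrt p$ has sign $(-1)^{i-1}$ for $i\ge1$. By (25) and the Faà di Bruno formula, the $i$th derivative of $\Psi(\sqrt p)$ at $z_0^2$ has sign $(-1)^i$ for $i\le k$. By the Leibniz rule, the same holds for $p^{-1/2}\Psi(\sqrt p)$. Both claims follow by applying the classical identity

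$$D^k\big[t^{k-1}\phi(1/t)\big]=(-1)^kt^{-k-1}\phi^{(k)}(1/t)$$

to these two functions. ∎

### C. Construction of a Stopping Trajectory

**Proposition 2.** *If (R) holds, then $\underline s<\infty$ for every admissible state.*

*Proof.* We first heat strongly enough to overwhelm the initial motion, which brings the interface close to a curve $s\propto\sqrt t$. We then slow it down on a logarithmic time scale.

*Step 1: An analytic initial arc.* We may assume $v(0)>0$. Indeed, if $v(0)=0$, apply (10)–(11) with $r=W=t$, any $\ell>s_0$, and the input $q_0$ supplied by admissibility. By Lemma 2, $q\ge0$ and $v>0$ at small positive times, and we restart there.

Apply $q=1$ on a short interval, on which $v>0$. After the initial time, $f>0$ by Hopf's lemma. Substitute $u=U(\xi,\theta)+s-x$, where now $\xi=x/s$ and $d\theta=dt/s^2$. The system becomes

$$U_\theta=U_{\xi\xi}+s\,CZ\,(\xi U_\xi-s),\qquad U_\xi(0,\theta)=U(1,\theta)=0,$$

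$$Z_\theta=s^2AZ+B\big(s^2-sU_\xi(1,\theta)\big),\qquad s_\theta=s^2CZ .$$

This is a semilinear equation in $L^2(0,1)\times\mathbb R^{n+1}$ with a sectorial linear part. Its nonlinearity is a continuous polynomial on the fractional power space of any order in $(3/4,1)$, and the solution belongs to that space at positive times. Solutions of sectorial semilinear equations with analytic nonlinearity are analytic in time after the initial instant [13, Corollary 3.4.6]. Hence $s$, $Z$ and $f$ are analytic in $t$.

Let $\bar\zeta$ be the primitive of $y$ with $N(D)\bar\zeta=s$, which exists because $N(0)\ne0$. The actual temperature and the series (24) for $\bar\zeta$ have the same Cauchy data at $x=s(t)$. Their difference, extended by zero past the interface, solves the heat equation and is therefore analytic in $x$. It follows that they coincide, so $\mathcal Q[\bar\zeta]=1$.

Shift time so that $t=1$ lies inside this analytic arc. Choose $\rho\in(0,1/4)$ so small that the following hold for the disc $\Omega=\{|z-1|\le3\rho\}$: its real diameter lies in the arc, $\bar\zeta$ is holomorphic near it, and $s,v,f$ have positive real parts on it. Let $\chi$ be a Gevrey cutoff with $\chi=0$ for $z\ge1+2\rho$ and $\chi=1$ for $z\le1+\rho$.

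Let $\zeta_0(z)$ be a Taylor polynomial of $\bar\zeta$ at $z=1$. If its order is high enough, then:

- the position, velocity and flux generated by $\zeta_0$ have positive real parts on $\Omega$;
- the function $\bar\zeta+\chi(\zeta_0-\bar\zeta)$ has $v>0$ and $\mathcal Q>1/2$ for $1-\rho\le z\le1+2\rho$.

We continue the solution to all later times by

$$\zeta=(1-\chi)\bar\zeta+\chi\,(\zeta_0+\psi\zeta_1),\qquad\zeta_1=\frac{e^{a(1-z)}}z,\qquad\psi=(1+\mu^2t^\mu)^{-1/(2\mu)}. \tag{26}$$

Here $a$ will be large, and then $\mu>0$ will be small.

*Step 2: Positivity with $\psi$ replaced by $1$.* We show that, for large $a$, both $v$ and $\mathcal Q[\zeta]$ are positive for all $0<z\le1+2\rho$.

On $[1+\rho,1+2\rho]$ this follows by continuity, because $\zeta_1\to0$ uniformly in a complex neighborhood as $a\to\infty$.

For $z\le1+\rho$ we have $\zeta=\zeta_0+\zeta_1$ and $D\zeta_1=\frac12(z+az^2)e^{a(1-z)}$. Define

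$$\sigma_i=zN(D)\zeta_i\quad(i=0,1),\qquad\varphi_0=z^{-1}P(D)D\zeta_0,$$

$$\varphi_j=\tfrac12z^{-j}P(D)\big[z^je^{a(1-z)}\big]\quad(j=1,2).$$

These are entire functions of $z$, and $\sigma_0,\varphi_0$ are polynomials independent of $a$. In terms of them,

$$fs^{2k}=z^{1-2k}(\varphi_0+\varphi_1)(\sigma_0+\sigma_1)^{2k}+a\,z^{2-2k}\varphi_2(\sigma_0+\sigma_1)^{2k}. \tag{27}$$

Put $\lambda=az^3/2$. Then

$$D[z^je^{-az}]=\big(\lambda-\tfrac j2z^2\big)z^je^{-az},\qquad D\lambda=-\tfrac32z^2\lambda,\qquad Dz^2=-z^4 .$$

So $D^i$ multiplies $z^je^{-az}$ by a homogeneous polynomial of degree $i$ in $(\lambda,z^2)$, with leading term $\lambda^i$ and coefficients independent of $a$. Also $|z|^2\le2a^{-2/3}(1+|\lambda|)$. For $Q\in\{N,P\}$ and $j\in\{-1,1,2\}$, we obtain, uniformly in $z\in\mathbb C$,

$$z^{-j}Q(D)[z^je^{-az}]=e^{-az}\Big[Q(\lambda)+O(a^{-2/3})(1+|\lambda|)^{\deg Q}\Big]. \tag{28}$$

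Condition (R) enters through

$$Q(\lambda)\ge c(1+\lambda)^{\deg Q},\qquad\lambda\ge0. \tag{29}$$

By (28)–(29), $N(D)D\zeta_1\ge cze^{a(1-z)}$ for all real $z>0$. The other part of the velocity, $N(D)D\zeta_0$, is positive on $[1-\rho,1+\rho]$ and is $O(z^3)$ on $(0,1]$. Hence $v>0$ for large $a$. For the input we consider two ranges.

*The range $|z_0-1|\le\rho$.* Call $\sigma_1,\varphi_1,a\varphi_2$ the fast factors. On $\Omega$ we have $|\lambda|\ge ca$. By (28), each fast factor is a positive constant times a fixed power of $z$ times $e^{-az}(1+o(1))$, and has modulus at most $e^a$ on $\Omega$. Its logarithmic derivative is thus $-a+O(1)$ on $|z-1|\le2\rho$. The factors $\sigma_0,\varphi_0$ are zero-free on $\Omega$, positive on its real diameter, and have bounded logarithmic derivatives.

Multiply out (27) into $3\cdot4^k$ terms. Each is $z^{1-2k}\Psi$ or $z^{2-2k}\Psi$, where $\Psi$ is a product of $2k+1$ factors. Let $j$ be the number of fast factors in $\Psi$, so that

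$$\Psi'/\Psi=-ja+O(k+1).$$

There is a constant $c'>0$, independent of $a,j,k$, for which the terms divide as follows.

- The terms with $j=0$ contribute $\mathcal Q[\zeta_0]>1/2$ in total.
- A term with $j\ge1$ and $k+1\le c'ja$ contributes a positive amount, by Lemma 5 with $\Lambda=ja$ and $R=\rho$.
- A term with $j\ge1$ and $k+1>c'ja$ is bounded on $\Omega$ by $M^{k+1}e^{ja}\le(Me^{1/c'})^{k+1}$.

By Cauchy's estimate in $t$, the third class contributes at most

$$\sum_{k+1>c'a}M^{k+1}\frac{k!}{(2k)!}$$

in modulus. This tends to zero as $a\to\infty$, so $\mathcal Q[\zeta]>0$.

*The range $0<z_0\le1-\rho$.* Let $\lambda_0=az_0^3/2$, and work in the disc $|z-z_0|\le2/(c_*a)$. In this disc,

$$\lambda-\lambda_0=O(z_0^2+a^{-2})=o(1)(1+\lambda_0),\qquad|e^{a(1-z)}|\ge ce^{a\rho},$$

while $\sigma_0$ and $\varphi_0$ are bounded. By (28)–(29), each of $\sigma_0+\sigma_1$, $\varphi_0+\varphi_1$ and $\varphi_2$ is a positive constant times $e^{-az}(1+o(1))$, uniformly in $z_0$. On the disc of half the radius, their logarithmic derivatives are therefore $-a(1+o(1))$.

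Apply Lemma 5 to the two products in (27), with $\Lambda=(2k+1)a$ and $R=1/(c_*a)$. Since $c_*\Lambda R=2k+1$, the lemma applies for every $k$. Every term of $\mathcal Q[\zeta]$ is positive, which completes Step 2. We now fix $a$.

*Step 3: Slowing down.* For each $\mu\in(0,1)$, the function $\zeta_0+\psi\zeta_1$ is bounded on $\operatorname{Re}t\ge1$. By Cauchy's estimates, the position $s=N(D)\zeta$ given by (26) is bounded. It remains to show that $v$ and $\mathcal Q[\zeta]$ stay positive when $\mu$ is small.

Suppose that one of them is nonpositive at times $t_j$, for a sequence $\mu_j\to0$. Since $\psi\to1$ locally uniformly in $\operatorname{Re}t>0$, Step 2 and continuity force $t_j\to\infty$. Put $p_j=\mu_j^2t_j^{\mu_j}$. Along a subsequence,

$$\frac{p_j}{1+p_j}\to\nu\in[0,1],\qquad\psi(t_j)\to\psi_\infty\in[0,1].$$

If $\nu>0$, then $\psi_\infty=0$.

Uniformly on the complex disc $|\theta-1|\le1/2$, we have $\psi(t_j\theta)/\psi(t_j)\to\theta^{-\nu/2}$. Moreover,

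$$D(\psi\zeta_1)=\frac{\psi\zeta_1}{2t}\Big(\frac1{1+\mu^2t^\mu}+\frac a{\sqrt t}\Big).$$

In particular, $\psi\zeta_1$ increases on the real axis and is at least $1/2$ for $t\ge1$. For large $j$ we have $1+p_j\le2t_j^{1/4}$, so

$$y_j:=\frac{(\psi\zeta_1)(t_j)}{2t_j(1+p_j)}\ge ct_j^{-5/4}.$$

Both $D\zeta_0=O(t^{-3/2})$ and the term containing $a/\sqrt t$ are negligible compared with $y_j$. Thus, uniformly on the disc,

$$\frac{(D\zeta)(t_j\theta)}{y_j}\to\theta^{-(1+\nu)/2},\qquad\frac{\zeta(t_j\theta)}{\sqrt{t_j}}\to e^a\psi_\infty\theta^{(1-\nu)/2}.$$

Since $D=t_j^{-1}\partial_\theta$, the operators $N(D)$ and $P(D)$ act in the limit as multiplication by $N(0)$ and $P(0)$ on any smaller disc. Hence $v(t_j)/y_j\to N(0)>0$. With $S=N(0)e^a\psi_\infty$, Cauchy's estimates and dominated convergence give

$$\frac{\mathcal Q[\zeta](t_j)}{y_j}\to P(0)\sum_{k\ge0}\frac{S^{2k}}{(2k)!}\,\partial_\theta^k\,\theta^{k(1-\nu)-(1+\nu)/2}\Big|_{\theta=1}=P(0)e^{S^2/4}>0 .$$

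The equality is immediate if $S=0$. Otherwise $\nu=0$, and it follows from $\partial_\theta^k\theta^{k-1/2}|_{\theta=1}=(2k)!/(4^kk!)$.

These two limits contradict the choice of $t_j$. For small $\mu$, (26) therefore defines a safe solution with bounded $s$. ∎

### D. Proof of Theorem 2

Rest states are admissible, so (iii) implies (ii). Proposition 1 shows that (ii) implies (i), and gives the upper bound on the rate.

Assume (i). By Proposition 2, $\underline s$ is finite for every admissible state. By definition, it is infinite for all other states, and no setpoint below it is attainable. At rest, the input $q=0$ gives $\underline s=s_0$.

Let $s_{\rm r}>\underline s$ and $0<\omega<\omega'<\omega^*(s_{\rm r})$. Choose a safe input $\bar q$ whose interface tends to some $s_1<s_{\rm r}$. Take $m$ and $\delta_0$ from Theorem 1 for $(s_1,s_{\rm r},\omega')$. By Lemma 4, there is a time $T$ at which this solution satisfies

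$$\|u(\cdot,T)\|_\infty+|Z(T)|+|s(T)-s_1|+\int_T^{T+\tau}\bar q\le\delta_0 .$$

Apply $\bar q$ until time $T$. Then start the controller of Section III, with $q_0(t)=\bar q(T+t)$ on $[0,\tau]$. The condition $\bar v\ge0$ holds because $\bar q$ is safe. By Theorem 1, the resulting solution is safe and $\Phi(t)=O(t^me^{-\omega't})=O(e^{-\omega t})$. This proves (iii) and the remaining claims. ∎

## VI. Examples

*Second-order dynamics.* For the law $\varepsilon\ddot s=-\dot s+\beta f$ of [5], with $\varepsilon,\beta>0$ and $\dot s(0)=v_0\ge0$, the zero input is safe. Formula (23) then gives

$$\underline s=s_0+\varepsilon v_0+\beta\int_0^{s_0}u_0,$$

which is the setpoint bound assumed in [5]. In physical units with diffusivity $\alpha$, the supremum of the rates from rest is $\min\{1/\varepsilon,\ \alpha\pi^2/(4s_{\rm r}^2)\}$.

*Third-order dynamics.* Consider

$$a_2\dddot s+a_1\ddot s+\dot s=\beta f,\qquad a_2,\beta>0 .$$

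This law factors into the CBF chain of [5] only when $a_1\ge2\sqrt{a_2}$. Condition (R) holds exactly when $a_1>-2\sqrt{a_2}$, which includes underdamped, undamped and oscillatory unstable interfaces. For $|a_1|<2\sqrt{a_2}$, the rate (9) is limited by diffusion alone. When $\dot s(0)>0$, Theorem 2 needs no condition on the initial acceleration.

*Size of the stopping position.* When the free interface would reverse, $\underline s$ can far exceed the value given by the initial energy. Let (R) hold, let $u_0=0$, and suppose that $Ce^{At_1}Z_0=-v_1<0$ for some $t_1>0$. Safety requires

$$v_1\le\max_{[0,t_1]}|g|\int_0^{t_1}f .$$

The analogue of (6) with weight $\cosh(\kappa x)$ and $\kappa=s_0/(2t_1)$ gives $\int_0^{t_1}q\ge\frac12e^{s_0^2/(4t_1)}\int_0^{t_1}f$. By (23),

$$\underline s\ \ge\ s_0-CA^{-1}Z_0+\frac{G(0)\,v_1}{2\max_{[0,t_1]}|g|}\,e^{s_0^2/(4t_1)} .$$

A large excursion, as in Proposition 2, is therefore unavoidable in general.

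## VII. Conclusion

For finite-dimensional, strictly proper linear interface laws, safe regulation of the Stefan problem from rest is decided by the sign of the transfer function on the nonnegative real axis. When that condition holds, every state that can be kept safe for a short time can be steered safely and exponentially to every setpoint beyond its stopping position.

The borderline cases $s_{\rm r}=\underline s$ and $\omega=\omega^*$ are not decided here. The rates are asymptotic, and the initial phase for large data is open-loop. Further work includes computing $\underline s$ for oscillatory laws, realizing the initial phase by feedback, and treating interface laws with delay.
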